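\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,bm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\s}{\mathfrak{s}}
\DeclareMathOperator{\ari}{ar}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{The Classical Multivariate Nakagami-$m$ Distribution with Real Correlations: Closed Forms, Forests, and Asymptotic Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
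Closed-form densities for correlated Nakagami-$m$ fading are known only under special dependence structures. We determine exactly when such forms exist in the classical model, for every nonsingular real covariance matrix and every common fading parameter $m\notin\frac12+\Z$. This includes Rayleigh fading and all integer $m$. A formula may use algebraic operations, exponentials, primitives, nondegenerate implicit equations, and arbitrary smooth functions of $d$ variables. We prove that the least $d$ needed for the density is the largest size of a block in the graph of the inverse covariance matrix, where a bipartite block counts one less. Functions of one variable therefore suffice when the graph is a forest, and otherwise even functions of two variables do not. For the distribution function, disjoint unions of paths take the place of forests. When the branch powers are unknown, the lower bound for the density also applies to the influence function of every asymptotically efficient estimator of the full parameter. The proofs use differential Galois theory.
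\end{abstract}
\noindent\textit{Keywords:} Multivariate Nakagami-$m$ distribution, Closed form, Differential Galois theory, Superposition, Asymptotic efficiency

\section{Introduction}

The Nakagami-$m$ law (Nakagami, 1960) is a standard description of a fading envelope, and the analysis of diversity receivers calls for a joint law of several envelopes. In the classical joint model, the branch powers have the multivariate gamma distribution of Krishnamoorthy and Parthasarathy (1951). Its Laplace transform is a power of a determinant, but its density is much less accessible.

Finite formulas have been found in a few cases. The density factors into Bessel functions when the inverse covariance matrix is tridiagonal (Blumenson and Miller, 1963; Karagiannidis et al., 2003a), and more generally when its graph is a tree (Royen, 1994). For three branches with general correlations, the available expressions are infinite series or definite integrals (Chen and Tellambura, 2005; Dharmawansa et al., 2007). Two remedies have been proposed. Karagiannidis et al.\ (2003b) approximate the covariance by a matrix with a tridiagonal inverse. Kim and Kim (2026) change the model: using the partial sums of Mathai and Moschopoulos (1992), they obtain an elementary density and an efficient one-step estimator for envelopes that are ordered. Both remedies leave open whether the classical model really lacks closed forms, or whether the right special functions have not been tried.

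Our first contribution answers this question for all nonsingular real covariance matrices and all $m\notin\frac12+\Z$. To avoid dependence on a list of accepted special functions, we admit \emph{every} smooth function of $d$ variables, and we compute the least $d$ that suffices. The answer depends only on which entries of the inverse covariance matrix vanish (Theorem~\ref{thm:pdf}). For example, the trivariate Rayleigh density with no such zero entry has no finite expression in Bessel, Marcum, Appell, Humbert, or bivariate Meijer functions with fixed parameters, however they are nested. The density of $k\ge3$ branches with a common nonzero correlation cannot be built from functions of $k-1$ variables. We also solve the problem for the distribution function (Theorem~\ref{thm:cdf}).

Our second contribution concerns estimation. Under the same assumptions, the lower bound for the density passes to the influence function of any efficient estimator (Theorem~\ref{thm:eff}). Thus a single cycle in the graph rules out the kind of closed-form efficient estimator that Kim and Kim (2026) construct for their model. On forests, the one-step method does work.

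Proofs that a closed form is impossible go back to Liouville, and were developed for systems of linear differential equations by Kolchin (1973) and Khovanskii (2019). Singer (1985) treated solvability in terms of second-order equations. Admitting arbitrary functions of fewer variables leads to the setting of Hilbert's thirteenth problem. There, smoothness is essential, because continuous superpositions always exist (Kolmogorov, 1957). Analytic superpositions were studied by Ostrowski (1920), Beloshapka (2007), Sadykov (2017), and Stepanova (2019). We work with a Galois-theoretic criterion, proved in full below. It combines the commutator argument of the Abel--Ruffini theorem with differential forms in the manner of Ax (1971) and Bl\'azquez-Sanz et al.\ (2021). The step specific to fading is to attach a formal solution to each assignment of signs to the branches. We show that the cycles of a block force these solutions to carry a single simple Lie algebra of symmetries, whatever the nonzero couplings are.

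Section~\ref{sec:model} derives the density, defines closed forms, and states the two classifications. Section~\ref{sec:eff} treats efficient estimation, Section~\ref{sec:ex} applies the results to common correlation models, and Section~\ref{sec:end} concludes. The appendices contain the auxiliary lemmas, the criterion, and the proofs of the theorems.

\section{Model formulation and closed forms}\label{sec:model}

Throughout, $m>0$, $\Sigma$ is a real positive definite $k\times k$ matrix, and $K=\Sigma^{-1}$. The \emph{precision graph} $\G$ has vertices $1,\dots,k$ and an edge $ij$ whenever $i\ne j$ and $K_{ij}\ne0$.

\subsection{Derivation of the density}\label{sec:pdf}

The envelopes $Y_1,\dots,Y_k$ of the classical model are specified by
\begin{equation}\label{eq:lt}
\E\exp\Bigl(-\sum_i t_iY_i^2\Bigr)=p(t)^{-m},\qquad p(t)=\det\bigl(I+\Sigma\operatorname{diag}(t)\bigr).
\end{equation}
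Each $Y_i$ is Nakagami with fading parameter $m$ and power $\Omega_i=m\Sigma_{ii}$.

Let $R_m$ be the Riesz distribution on symmetric $k\times k$ matrices. It is a tempered distribution supported on the positive semidefinite cone, it is entire in $m$, and its Laplace transform is $(\det T)^{-m}$. For $m>(k-1)/2$ it has density $(\det W)^{m-(k+1)/2}/\Gamma_k(m)$, where $\Gamma_k$ is the multivariate gamma function (Faraut and Kor\'anyi, 1994, Chapter VII). In the coordinates $W_{ij}=x_ix_jQ_{ij}$, with $x_i>0$ and $Q_{ii}=1$, it factors as
\[
R_m=\prod_i\frac{2x_i^{2m-1}\,dx_i}{\Gamma(m)}\otimes\mu_m(dQ).
\]
Here $\mu_m$ is a distribution supported on the compact set of correlation matrices. Define
\begin{equation}\label{eq:pdf}
f(x)=(\det K)^m\prod_{i=1}^k\frac{2x_i^{2m-1}e^{-K_{ii}x_i^2}}{\Gamma(m)}\;\Psi(x),\qquad x\in(0,\infty)^k,
\end{equation}
where
\[
\Psi(x)=Z(J(x)),\qquad J_{ij}(x)=-2K_{ij}x_ix_j,\qquad
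Z(J)=\Bigl\langle\mu_m,\exp\sum_{i<j}J_{ij}Q_{ij}\Bigr\rangle .
\]

Near the support of $\mu_m$ we have $\sum_{i,j}K_{ij}x_ix_jQ_{ij}\ge c|x|^2$ with $c>0$. Hence $e^{-\sum K_{ii}x_i^2}\Psi$ and its derivatives have Gaussian decay, locally uniformly in $m$. The function $f$ satisfies \eqref{eq:lt} for large $m$, and therefore for all $m>0$ by analytic continuation. It is a probability density when $2m$ is an integer or exceeds $\lfloor(k-1)/2\rfloor$ (Royen, 2016). The results of this section hold whether or not $f$ is nonnegative.

For integer $2m$, $\mu_m$ is the law of the Gram matrix of independent uniform unit vectors $\sigma_i\in\mathbb R^{2m}$, so that
\begin{equation}\label{eq:spin}
Z(J)=\E\exp\sum_{i<j}J_{ij}\,\sigma_i\cdot\sigma_j .
\end{equation}
Recall that the \emph{blocks} of a graph are its maximal $2$-connected subgraphs, its bridges, and its isolated vertices. Orthogonal invariance in \eqref{eq:spin} shows that $\Psi$ is even in each variable and that
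\begin{equation}\label{eq:blocks}
\Psi=\prod_{B}\Psi_B ,
\end{equation}
where $\Psi_B$ is the corresponding function for the block $B$. For a bridge $ij$,
\begin{equation}\label{eq:edge}
\Psi_B={}_0F_1(;m;K_{ij}^2x_i^2x_j^2).
\end{equation}
These facts extend to all $m>0$, because the Taylor coefficients of $Z$ are rational in $m$.

\subsection{Closed forms of arity $d$}

A \emph{formula of arity $d$} on a nonempty open subset of $\mathbb R^k$ is a finite list of complex-valued $C^\infty$ functions. The list starts with $x_1,\dots,x_k$ and is extended by steps of two kinds.
\begin{enumerate}[label=(\Alph*)]
\item Append functions $w_1,\dots,w_N$ that satisfy equations $\Phi_1=\dots=\Phi_N=0$ with $\det(\partial\Phi_i/\partial w_j)\neq0$. Each $\Phi_i$ is a complex polynomial in the earlier functions, the $w_j$, and finitely many terms $g(v_1,\dots,v_d)$. The arguments $v_l$ are earlier functions or some of the $w_j$. Each $g$ is an arbitrary $C^\infty$ function of $d$ real variables or holomorphic function of $d$ complex variables.
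\item Append a function $w$ such that all $\partial_jw$ are earlier functions, or a nonvanishing $w$ such that all $\partial_jw/w$ are earlier functions.
\end{enumerate}
The \emph{arity} $\ari(w)$ is the least $d$ such that $w$ occurs in a formula of arity $d$ on some open subset of its domain.

Arity $0$ already includes all elementary functions and all algebraic functions of any number of variables. Arity $1$ includes all special functions of one argument. Infinite series and integration over auxiliary variables are not permitted steps. The parameters $m$ and $\Sigma$ are fixed, so a formula may depend on them in any manner. Arity does not increase under differentiation, by the chain rule and Cramer's rule. Moreover, a formula remains a formula when some variables are frozen.

\subsection{Density and distribution function}

For a block $B$ with $|B|$ vertices, put
\[
d(B)=\begin{cases}|B|-1,&B\text{ bipartite},\\ |B|,&\text{otherwise},\end{cases}
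\qquad\text{and}\qquad d(\G)=\max_B d(B).
\]

\begin{theorem}\label{thm:pdf}
Let $m\notin\frac12+\Z$. For every real positive definite $\Sigma$,
\[
\ari(f)=d(\G).
\]
In particular, $\ari(f)\le1$ if $\G$ is a forest, and $\ari(f)\ge3$ otherwise.
\end{theorem}

Let $F(x)=\int_0^{x_1}\!\cdots\int_0^{x_k}f$ be the distribution function, which is the joint outage probability at thresholds $x_1,\dots,x_k$. For a nonempty set $A$ of branches, let $\G_A$ be the precision graph of the principal submatrix $\Sigma_{AA}$.

\begin{theorem}\label{thm:cdf}
Let $m\notin\frac12+\Z$. For every real positive definite $\Sigma$,
\[
\ari(F)=\max_A d(\G_A).
\]
In particular, $\ari(F)\le1$ if $\G$ is a disjoint union of paths, and $\ari(F)\ge3$ otherwise.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. The restriction on $m$ cannot be dropped. For $m\in\frac12+\Z$ the factor \eqref{eq:edge} is elementary, and for $m=\frac12$ the expectation \eqref{eq:spin} is a finite sum of exponentials for every graph.

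\section{Asymptotically efficient estimation}\label{sec:eff}

Consider a smooth family $f_{\bm\theta}$ of probability densities of the form \eqref{eq:pdf} with \emph{free branch powers}. By this we mean that $\bm\theta=(\Omega_1,\dots,\Omega_k,\bm\eta)$ ranges over an open set, and that $m$ and the correlation matrix of $\Sigma$ depend only on $\bm\eta$. Let $\dot\ell$ be the score and $\bm I_1$ the Fisher information of one observation. An estimator has \emph{influence function} $h$, with mean zero and finite variance, if
\[
\sqrt n(\hat{\bm\theta}-\bm\theta)=n^{-1/2}\sum_{j=1}^n h(\bm Y_j)+o_P(1).
\]
We call it \emph{asymptotically efficient} if this expansion holds with $\bm I_1^{-1}\dot\ell$. In a regular model, this is equivalent to being best regular (van der Vaart, 1998, Lemma~8.14).

For a fixed forest $\G$, the \emph{forest model} has parameters $m$, the powers $\Omega_i$, and the correlations $r_{ij}\in(0,1)$ of $Y_i^2$ and $Y_j^2$ along the edges. Let $\tilde{\bm\theta}$ be its moment estimator. It consists of the sample means and correlations of the $Y_i^2$, together with the squared sample mean of $Y_1^2$ divided by its sample variance.

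\begin{theorem}\label{thm:eff}
\begin{enumerate}[label=\textup{(\roman*)}]
\item In a family with free branch powers, suppose that at the true parameter $m\notin\frac12+\Z$ and $\bm I_1$ is finite and nonsingular. Then no formula of arity less than $d(\G)$ contains all components of the influence function of an asymptotically efficient estimator of $\bm\theta$.
\item In a forest model, the one-step estimator
\[
\hat{\bm\theta}=\tilde{\bm\theta}+\frac1n\bm I_1^{-1}(\tilde{\bm\theta})\sum_{j=1}^n\dot\ell_{\tilde{\bm\theta}}(\bm Y_j)
\]
is asymptotically efficient, and its influence function has arity at most $1$.
\end{enumerate}
\end{theorem}

Part (ii) is an instance of the one-step principle of Le Cam (1956), and part (i) shows where that principle stops giving closed forms. Under the usual smoothness and nondegeneracy conditions, a function of sample means or a root of estimating equations has an influence function that is affine in its summands at the true parameter. The same holds after finitely many Newton steps. Hence, in the setting of (i), no such estimator built from special functions of one or two variables is efficient once $\G$ has a cycle.

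\section{Common correlation models}\label{sec:ex}

Table~\ref{tab} evaluates Theorems~\ref{thm:pdf} and~\ref{thm:cdf} for several dependence structures. The star shows that the two arities can be far apart. Its density is a product of Bessel functions, but removing the hub leaves a complete precision graph.

\begin{table}[ht]
\centering\small
\caption{Arities for $m\notin\frac12+\Z$. The correlation $\varrho$ is nonzero.}\label{tab}
\begin{tabular}{llcc}
\toprule
Model & Graph & $\ari(f)$ & $\ari(F)$\\
\midrule
Independent branches & no edges & $0$ & $0$\\
Exponential correlation $\varrho^{|i-j|}$, $k\ge2$ & path & $1$ & $1$\\
Branches linked through one hub, $k\ge4$ & star & $1$ & $k-1$\\
Circular Markov array, $k\ge4$ even & cycle & $k-1$ & $k-1$\\
Circular Markov array, $k\ge3$ odd & cycle & $k$ & $k$\\
Constant correlation $\varrho$, $k\ge3$ & complete & $k$ & $k$\\
\bottomrule
\end{tabular}
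\end{table}

The smallest case with a cycle is trivariate Rayleigh fading, where
\[
\Psi(x)=\sum_{l\in\Z}I_l(ax_1x_2)\,I_l(bx_1x_3)\,I_l(cx_2x_3).
\]
For all real $a,b,c$ with $abc\ne0$, this series has arity $3$.

\section{Conclusion}\label{sec:end}

For real nonsingular covariance matrices and $m\notin\frac12+\Z$, we have found the exact number of variables that special functions must have in order to express the classical Nakagami-$m$ density and distribution function. The known factorizations over trees exhaust the densities of arity at most two. Outside this class, such closed forms require an approximation or a different model, as in Kim and Kim (2026). We have not classified complex Hermitian covariance matrices, unequal fading parameters, or the values $m=\frac32,\frac52,\dots$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.
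\item Beloshapka, V. K. (2007). Analytic complexity of functions of two variables. \emph{Russ. J. Math. Phys.} 14, 243--249.
\item Bernstein, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. \emph{Funct. Anal. Appl.} 6, 273--285.
\item Bl\'azquez-Sanz, D., Casale, G., Freitag, J., and Nagloo, J. (2021). A differential approach to Ax--Schanuel, I. arXiv:2102.03384.
\item Blumenson, L. E. and Miller, K. S. (1963). Properties of generalized Rayleigh distributions. \emph{Ann. Math. Statist.} 34, 903--910.
\item Buhler, J. and Reichstein, Z. (1997). On the essential dimension of a finite group. \emph{Compositio Math.} 106, 159--179.
\item Chen, Y. and Tellambura, C. (2005). Infinite series representations of the trivariate and quadrivariate Rayleigh distribution and their applications. \emph{IEEE Trans. Commun.} 53, 2092--2101.
\item Dharmawansa, P., Rajatheva, N., and Tellambura, C. (2007). Infinite series representations of the trivariate and quadrivariate Nakagami-$m$ distributions. \emph{IEEE Trans. Wireless Commun.} 6, 4320--4328.
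\item Faraut, J. and Kor\'anyi, A. (1994). \emph{Analysis on Symmetric Cones}. Oxford University Press.
\item Karagiannidis, G. K., Zogas, D. A., and Kotsopoulos, S. A. (2003a). On the multivariate Nakagami-$m$ distribution with exponential correlation. \emph{IEEE Trans. Commun.} 51, 1240--1244.
\item Karagiannidis, G. K., Zogas, D. A., and Kotsopoulos, S. A. (2003b). An efficient approach to multivariate Nakagami-$m$ distribution using Green's matrix approximation. \emph{IEEE Trans. Wireless Commun.} 2, 883--889.
\item Khovanskii, A. (2019). Multidimensional topological Galois theory. arXiv:1904.07228.
\item Kim, H. and Kim, H.-M. (2026). A Mathai-type multivariate Nakagami-$m$ distribution: density, closed-form estimators, and asymptotic efficiency. arXiv:2609.14483.
\item Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. \emph{Amer. J. Math.} 90, 1151--1164.
\item Kolchin, E. R. (1973). \emph{Differential Algebra and Algebraic Groups}. Academic Press.
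\item Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 953--956.
\item Krishnamoorthy, A. S. and Parthasarathy, M. (1951). A multivariate gamma-type distribution. \emph{Ann. Math. Statist.} 22, 549--557.
\item Lascar, D. (1992). Les automorphismes d'un ensemble fortement minimal. \emph{J. Symbolic Logic} 57, 238--251.
\item Le Cam, L. (1956). On the asymptotic theory of estimation and testing hypotheses. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, Vol.~1.
\item Lehmann, E. L. and Casella, G. (1998). \emph{Theory of Point Estimation}. Springer.
\item Mathai, A. M. and Moschopoulos, P. G. (1992). A form of multivariate gamma distribution. \emph{Ann. Inst. Statist. Math.} 44, 97--106.
\item Nakagami, M. (1960). The $m$-distribution: a general formula of intensity distribution of rapid fading. In \emph{Statistical Methods in Radio Wave Propagation}, 3--36.
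\item Ostrowski, A. (1920). \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.} 8, 241--298.
\item Royen, T. (1994). On some multivariate gamma-distributions connected with spanning trees. \emph{Ann. Inst. Statist. Math.} 46, 361--371.
\item Royen, T. (2016). A note on the existence of the multivariate gamma distribution. arXiv:1606.04747.
\item Sadykov, T. M. (2017). On the analytic complexity of hypergeometric functions. \emph{Trudy Mat. Inst. Steklova} 298, 267--275.
\item Singer, M. F. (1985). Solving homogeneous linear differential equations in terms of second order linear differential equations. \emph{Amer. J. Math.} 107, 663--696.
\item Stepanova, M. A. (2019). Analytic complexity of differential algebraic functions. \emph{Sb. Math.} 210, 1774--1787.
\item van der Put, M. and Singer, M. F. (2003). \emph{Galois Theory of Linear Differential Equations}. Springer.
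\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}}

\appendix
\section{Auxiliary lemmas}

All fields contain $\C$, and all derivations and automorphisms are $\C$-linear. We write $\Omega^1_U$ for the K\"ahler differentials of $U$ over $\C$. For a subfield $L\subset U$, we regard $\Omega^1_L$ as a subset of $\Omega^1_U$ and write $U\,dL$ for its $U$-span. Derivations are linear forms on differentials, and we write $\omega(D)$ for the pairing.

\begin{lemma}[Linear disjointness]\label{lem:disj}
Let $U\subset U'$, and let $\mathcal D$ be a set of derivations or a group of automorphisms of $U'$ that preserve $U$. Then $U$ and the field of invariants $U'^{\mathcal D}$ are linearly disjoint over $U^{\mathcal D}$. In particular, $U'dU\cap U'd(U'^{\mathcal D})=U'd(U^{\mathcal D})$.
\end{lemma}
\begin{proof}
Take a shortest $U$-linear relation among invariants that are independent over $U^{\mathcal D}$, and scale one coefficient to $1$. Applying $\mathcal D$ produces a shorter relation unless all coefficients are invariant, which is impossible. The last assertion follows by choosing transcendence bases.
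\end{proof}

The next proof is a standard independence argument from model theory; compare Lascar (1992).

\begin{lemma}[Fields of definition]\label{lem:def}
Let $\mathbb U$ be algebraically closed of infinite transcendence degree, and let $M_1,M_2$ be algebraically closed subfields of finite transcendence degree. Then $\Omega^1_{M_1}\cap\Omega^1_{M_2}=\Omega^1_{M}$, where $M=M_1\cap M_2$.
\end{lemma}
\begin{proof}
Let $\omega$ belong to the intersection. The group $H$ generated by $\Aut(\mathbb U/M_1)$ and $\Aut(\mathbb U/M_2)$ fixes $\omega$ and $M$. Among the $H$-images of a transcendence basis of $M_1$, choose $b$ with $r=\td(b/M_1)$ maximal. After applying an automorphism over $M_1$, we have $\td(b/M_1M_2)=r$. Some automorphism $\sigma$ over $M_2$ satisfies $\td(\sigma b/M_1M_2)=\td(b/M_2)$. Therefore
\[
r\le\td(b/M_2)\le\td(\sigma b/M_1)\le r .
\]
The locus of $b$ over $\overline{M_1M_2}$ is thus defined over both $M_1$ and $M_2$, hence over $M$. So $M_1'=\overline{\C(b)}$ and $M_1$ are algebraically independent over $M$. Since $M_1'$ is an $H$-image of $M_1$, we have $M\subset M_1'$ and $\omega\in\Omega^1_{M_1'}$. Extend a transcendence basis of $M$ to bases of $M_1$ and $M_1'$, and compare the two expansions of $\omega$. Only differentials from $M$ occur, with coefficients in $M_1\cap M_1'=M$.
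\end{proof}

\begin{lemma}[Torus-stable subfields]\label{lem:torus}
Let $w_1,\dots,w_r$ be algebraically independent over $L$. A subfield $M\subset L(w)$ that is stable under the scalings $w\mapsto cw$, $c\in(\C^*)^r$, is generated by monomials $aw^n$ with $a\in L$ and $n\in\Z^r$.
\end{lemma}
\begin{proof}
Write a nonzero $g\in M$ in lowest terms as $\sum P_n/\sum Q_n$, where $P_n,Q_n$ are the nonzero terms of multidegree $n$. The linear equations $\sum p_nc^n=g(cw)\sum q_nc^n$, for $c\in(\C^*)^r$, have coefficients in $M$. By coprimality, their solutions $(p_n,q_n)$ over $L(w)$ are the multiples of $(P_n,Q_n)$. Hence all ratios of these terms lie in $M$.
\end{proof}

A \emph{differential field} is an extension $U$ of $\C(x)$ with commuting derivations extending $\partial_1,\dots,\partial_k$. A \emph{symmetry} is a derivation of $U$ that kills $x$ and commutes with every $\partial_j$. A \emph{frame} is a tuple $u=(u_1,\dots,u_r)$, possibly empty, with linearly independent gradients. The field of \emph{functions of $u$} is
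\[
U^u=\Bigl\{g\in U:\ \nabla g=\sum_l g_l\nabla u_l\text{ for some }g_l\in U\Bigr\}.
\]
It is the common kernel of the derivations $\xi=\sum\xi_j\partial_j$ that kill $u$. In particular, it is algebraically closed in $U$. Let $B_u(U)$ be the $U$-span of the forms
\[
\vartheta_g=dg-\sum_lg_l\,du_l,\qquad g\in U^u .
\]
Equivalently, $B_u(U)$ consists of the forms in $U\,d(U^u)$ that vanish on all $\partial_j$. A derivation $\xi$ acts on forms by $\mathcal L_\xi(a\,db)=\xi a\,db+a\,d(\xi b)$.

\begin{lemma}[Symmetries and frames]\label{lem:sym}
\begin{enumerate}[label=\textup{(\roman*)}]
\item The symmetries of $U$ that vanish on $B_u(U)$ form an ideal in the Lie algebra of all symmetries.
\item Let $E\subset U_0$ be differential fields. Consider finitely many pairs $(\delta,u)$, where $u$ is a frame in $U_0$ and $\delta$ is a symmetry of $E$ that vanishes on $U_0\,dE\cap B_u(U_0)$. There is a differential field $U\supset U_0$ such that, for each pair, $\delta$ extends to a symmetry of $U$ vanishing on $B_u(U)$.
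\end{enumerate}
\end{lemma}
\begin{proof}
For $g\in U^u$, equality of mixed derivatives gives $\sum_l\nabla g_l\wedge\nabla u_l=0$. By Cartan's lemma, $g_l\in U^u$ and $g_{ln}=g_{nl}$.

(i) For a symmetry $D$, put $D^ug=Dg-\sum_l g_lDu_l$. Differentiation gives $\nabla D^ug=\sum_l(D^ug_l)\nabla u_l$, so $D^u$ preserves $U^u$. It follows that
\begin{align*}
DD'g={}&D^uD'^ug+\sum_l\bigl(D'^ug_l\cdot Du_l+D^ug_l\cdot D'u_l\bigr)\\
&+\sum_{l,n}g_{ln}\,Du_n\,D'u_l+\sum_lg_l\,DD'u_l .
\end{align*}
Antisymmetrizing yields $[D,D']^u=[D^u,D'^u]$. The set in question is the kernel of this homomorphism.

(ii) If $u$ lies in $L$ and $L\subset L'$ are differential fields, Lemma~\ref{lem:disj} gives
\begin{equation}\label{eq:stable}
L'dL\cap B_u(L')=L'B_u(L).
\end{equation}
Now let $D\colon L\to L'$ be a derivation commuting with the $\partial_j$, where $u$ need only lie in $L'$. Suppose that $D$ vanishes on $L'dL\cap B_u(L')$. Then $D$ on $L'dL$ and $0$ on $B_u(L')$ define a linear form $\lambda$ on their sum $S$. Since $\mathcal L_{\partial_j}\vartheta_g=\sum_l(\partial_ju_l)\vartheta_{g_l}$, the space $S$ is stable under $\mathcal L_{\partial_j}$, and $\lambda\circ\mathcal L_{\partial_j}=\partial_j\circ\lambda$. Consequently
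\[
\operatorname{Sym}_{L'}(\Omega^1_{L'})\big/\bigl(\omega-\lambda(\omega):\omega\in S\bigr)
\]
is a polynomial ring over $L'$ with commuting derivations $\partial_j$. Let $L''$ be its fraction field. The map $a\mapsto da$ extends $D$ to a derivation $L'\to L''$ that commutes with the $\partial_j$ and vanishes on $B_u(L')$.

Apply this construction to the given pairs in rotation, infinitely often, each time taking for $L'$ the largest field constructed so far. Its hypothesis persists by \eqref{eq:stable}. The union of the fields is the required $U$.
\end{proof}

\section{A Galois criterion for arity}

In this appendix, $f$ is any analytic function on a connected open subset of $\mathbb R^k$ that is \emph{D-finite}. This means that its annihilator $\Ann f\subset\C(x)\langle\partial\rangle$ has finite codimension. Let $V$ be the solution space of $\Ann f$ at a nonsingular point $x_0$, and let $E$ be the differential field generated by $V$.

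We use the following facts from Picard--Vessiot theory (Kolchin, 1973, Chapter VI; van der Put and Singer, 2003, Chapter 1 and Appendix D). Over any differential field with constants $\C$, an integrable linear system has a Picard--Vessiot extension. This extension is generated by a full set of solutions, has constants $\C$, and is unique up to isomorphism. The field $E$ is such an extension of $\C(x)$. Its Galois group $G$ is a linear algebraic group, and the orbit $Gf$ spans $V$. The identity component $G^\circ$ has as its fixed field the algebraic closure $E_0$ of $\C(x)$ in $E$. The Lie algebra $\g$ of $G$ consists of the symmetries of $E$. If $\m$ is the Lie algebra of a closed subgroup and $E_\m$ is its kernel in $E$, then the derivations of $E$ over $E_\m$ form $E\otimes_\C\m$. Finally, an extension with connected solvable group is generated by successive primitives and exponentials of primitives.

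Let $\mathcal M$ be the finite set of ideals $\m\subset\g$ with $\g/\m$ simple and nonabelian. They are Lie algebras of closed subgroups, and their intersection is the radical of $\g$. For $\m\in\mathcal M$, let $e(\m)$ be the least length of a frame $u$ \emph{in $E_0$} such that $E_\m$ is algebraic over $E^u(x)$. This is an analogue of the essential dimension of Buhler and Reichstein (1997). It is invariant under conjugation by $G$.

\begin{theorem}\label{thm:galois}
We have $\ari(f)=\max_{\m\in\mathcal M}e(\m)$, where an empty maximum is $0$. Moreover, any finitely many elements of $E$ occur in a formula of this arity near each point of a dense open subset of a neighborhood of $x_0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Near a generic point, each element of $E^u$ is an analytic function of the algebraic functions $u$. Thus step (A) produces the elements of every $E_\m$. The kernel of the radical is algebraic over the field that these generate over $\C(x)$, and $E$ is obtained from that kernel by steps (B). This proves the upper bound and the second assertion.

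For the lower bound, suppose that $f$ occurs in a formula of arity $d$. Choose $x_0$ in its domain, and replace all functions by their Taylor series. These lie in $U_0=\operatorname{Frac}\C[[x-x_0]]$, which contains $E$ and has constants $\C$. For each term $g(v_1,\dots,v_d)$ of the formula, choose a maximal frame among the $v_l$. Let $\mathcal U$ be the finite set of these frames, together with the empty frame.

For $u\in\mathcal U$, let $\mathfrak k_u\subset\g$ be the annihilator of $U_0\,dE\cap B_u(U_0)$. Note that $\mathfrak k_\emptyset=\g$. Apply Lemma~\ref{lem:sym}(ii) to bases of all $\mathfrak k_u$, obtaining a field $U$. Let $\mathfrak L$ be the Lie algebra of symmetries of $U$ that preserve $E$, and let $\mathfrak K_u$ be its ideal of symmetries vanishing on $B_u(U)$. Restriction maps $\mathfrak L$ onto $\g$ and $\mathfrak K_u$ onto $\mathfrak k_u$. Hence $\mathfrak k_u$ is an ideal.

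\emph{Step 1: if $\mathfrak k_u\subset\m$, then $e(\m)\le d$.} The $\partial_j$ and a basis of $\g$ form a basis of the derivations of $E$. For $\lambda\in\g^*$, define $\omega_\lambda\in\Omega^1_E$ by $\omega_\lambda(\partial_j)=0$ and $\omega_\lambda(\delta)=\lambda(\delta)$ for $\delta\in\g$. Then $\mathcal L_{\partial_j}\omega_\lambda=0$. The space $U_0\,dE\cap B_u(U_0)$ lies in the span of the $\omega_\lambda$ and is stable under every $\mathcal L_{\partial_j}$. Its reduced echelon basis therefore has constant coefficients, so it is spanned by the $\omega_\lambda$ with $\lambda\in\mathfrak k_u^\perp$.

Let $\lambda\in\m^\perp$. Then $\omega_\lambda\in B_u(U_0)$, so $\omega_\lambda=\sum a_i\,db_i$ with algebraically independent $b_i\in U_0^u$. If $\xi=\sum\xi_j\partial_j$ kills $u$, then
\[
\sum_i(\xi a_i)\,db_i=\mathcal L_\xi\omega_\lambda=\sum_j\xi_j\mathcal L_{\partial_j}\omega_\lambda+\sum_j\omega_\lambda(\partial_j)\,d\xi_j=0 .
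\]
Thus $a_i\in U_0^u$, and $\omega_\lambda\in\Omega^1_{U_0^u}$. In the same way, $\omega_\lambda\in\Omega^1_{E_\m}$, because $\omega_\lambda(\delta)=0$ and $\mathcal L_\delta\omega_\lambda=0$ for $\delta\in\m$.

By Lemma~\ref{lem:def}, there is a smallest algebraically closed field $\overline M\subset\overline E$ with $\omega_\lambda\in\Omega^1_{\overline M}$ for all $\lambda\in\m^\perp$. It is stable under each automorphism of $\overline E$ that preserves this set of forms. Hence it is algebraic over $M=\overline M\cap E$, and $M$ is stable under $G^\circ$. By minimality, $M\subset U_0^u\cap E_\m$. A derivation of $E$ that kills $M$ and $x$ annihilates these $\omega_\lambda$, and so belongs to $E\otimes\m$. Therefore $E_\m$ is algebraic over $M(x)$.

Let $u'$ be a transcendence basis of $M\cap E_0$. It consists of algebraically independent algebraic functions, so it is a frame. It lies in $U_0^u$, so its length is at most $d$. Lemma~\ref{lem:disj}, applied to $G^\circ$, gives
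\[
\td(M/M\cap E_0)=\td(ME_0/E_0)=\dim\g/\m .
\]
The $du'_l$, together with the $\omega_\lambda$ for a basis of $\m^\perp$, are linearly independent, and hence form a basis of $E\,dM$. Evaluating on the $\partial_j$ shows that $M\subset E^{u'}$. This proves $e(\m)\le d$.

\emph{Step 2: commutators.} Suppose that $e(\m)>d$ for some $\m\in\mathcal M$. Call an ideal of $\mathfrak L$ or of $\g$ \emph{full} if it maps onto $\g/\m$ for every such $\m$. By Step 1, every $\mathfrak K_u$ is full. The commutator of two full ideals is a full ideal contained in both, because simple Lie algebras are perfect.

We claim that each function of the formula is killed by a full ideal. Assume this for the functions preceding a given step. Then some full ideal $\mathfrak J\subset\bigcap_u\mathfrak K_u$ kills all of them. Let $D\in\mathfrak J$.

In step (A), a term $g(v)$ and its arguments belong to $U^u$ for the associated frame. On that field $Da=\sum_l a_lDu_l$ depends linearly on $\nabla a$. Thus $D(g(v))=\sum_l(\partial_lg)(v)\,Dv_l$. Applying $D$ to the equations gives $\sum_j(\partial\Phi_i/\partial w_j)Dw_j=0$, and so $Dw_j=0$.

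In step (B), either $Dw$ or $Dw/w$ is a constant of $U$. Since $\mathfrak J\subset\mathfrak K_\emptyset$ kills all constants, the full ideal $[\mathfrak J,\mathfrak J]$ kills $w$. This proves the claim.

Hence a full ideal of $\g$ kills $f$. Its conjugate by $\gamma\in G$ is full and kills $\gamma f$. Finitely many $\gamma f$ span $V$, so an iterated commutator of these conjugates is a full ideal that kills $V$. Such an ideal is zero, which is a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{thm:pdf}, \ref{thm:cdf}, and~\ref{thm:eff}}\label{app:proofs}

Products of complex powers of polynomials are holonomic, and holonomicity is preserved by the Laplace transform (Bernstein, 1972). By \eqref{eq:lt}, the functions $f$, $\Psi$, and $F$ are therefore D-finite.

\subsection{Formal solutions}

First treat all $J_{ij}$, $i<j$, as indeterminates. Put $H=\sum_{i<j}J_{ij}$. Let $\Lambda$ be the Laplacian matrix with edge weights $J_{ij}$, with its first row and column deleted, and put $\tau=\det\Lambda$. Near the all-ones matrix, use the coordinates $S=(S_{jl})_{j,l\ge2}$ defined by
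\[
Q_{1j}=\sqrt{1-S_{jj}},\qquad Q_{jl}=Q_{1j}Q_{1l}+S_{jl}.
\]
Then $\det Q=\det S$. For large $m$, and hence for all $m>0$ by continuation,
\begin{equation}\label{eq:local}
\mu_m=\Bigl(\frac{\Gamma(m)}{2\sqrt\pi}\Bigr)^{k-1}\prod_{j\ge2}(1-S_{jj})^{-1/2}\,R_{m-1/2}(dS),
\end{equation}
where the Riesz distribution now has size $k-1$. Moreover,
\[
\sum_{i<j}J_{ij}Q_{ij}=H-\tfrac12\tr(\Lambda S)+r(J,S),
\]
where $r$ is linear in $J$ and vanishes to second order at $S=0$.

Expand $e^{r}\prod(1-S_{jj})^{-1/2}$ in powers of $S$, and integrate termwise against $e^{-\tr(\Lambda S)/2}R_{m-1/2}$. Each integral is a derivative of $\det(\Lambda/2)^{1/2-m}$. After multiplying by $e^H$ and normalizing, we obtain the formal series
\begin{equation}\label{eq:phi}
\varphi(J)=e^{H}\tau^{1/2-m}\sum_{l\ge0}c_l(J),\qquad c_0=1,
\end{equation}
where $c_l\in\C[m][J,1/\tau]$ is homogeneous of degree $-l$ in $J$.

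Suppose that $\Lambda$ is positive definite. Then the all-ones matrix is the only maximizer of $\sum J_{ij}Q_{ij}$ among correlation matrices. Since $\mu_m$ has finite order, the part of $Z(\beta J)$ coming from outside a neighborhood of that matrix is exponentially smaller than $e^{\beta H}$ as $\beta\to\infty$. Inside the neighborhood, substitute $S/\beta$ for $S$ in \eqref{eq:local} and apply Taylor's formula. The remainders and their derivatives decay exponentially along the cone. Hence a nonzero constant times $\varphi(\beta J)$ is the asymptotic expansion of $Z(\beta J)$. This expansion can be differentiated, since derivatives only insert polynomials in $Q$.

For $s\in\{\pm1\}^k$, taken up to a common sign, put
\[
J^s_{ij}=s_is_jJ_{ij}(x),\qquad H_s=\sum_{i<j}J^s_{ij},\qquad \varphi_s=\varphi(J^s).
\]

\begin{lemma}\label{lem:formal}
If $\G$ is connected, then for every $s$ the polynomial $\tau(J^s)$ is nonzero and $\Ann\Psi$ annihilates $\varphi_s$.
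\end{lemma}
\begin{proof}
Order the vertices so that each one after the first has an earlier neighbor. We choose $s_j$ and $x_j>0$ successively so that the reduced Laplacian of $J^s$ on the first $j$ vertices is positive definite. After a small perturbation of the earlier coordinates, $a=-2\sum_{l<j}K_{jl}s_lx_l$ is nonzero. Take $s_j=\operatorname{sign}a$. The new diagonal entry is $x_j|a|$, and all other changes are $O(x_j)$. The new Schur complement is $x_j|a|+O(x_j^2)$, which is positive for small $x_j$.

For this $s$, a multiple of $\varphi_s$ is the asymptotic expansion of $\Psi=Z(J^s)$ along an open set of rays. Both assertions follow for this $s$. They follow for the others by changing signs of variables, which preserves $\Ann\Psi$.
\end{proof}

Now fix a vertex $i$. Write $a_j=J_{ij}$ and $z=\sum_{j\ne i}a_j$. Let $J'$, $\tau'$, and $\varphi'$ refer to the other $k-1$ vertices. The equation
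\begin{equation}\label{eq:bessel}
4w\,b^{(2)}(w)+4m\,b^{(1)}(w)=b(w)
\end{equation}
has the entire solution $b_0(w)={}_0F_1(;m;w/4)$. At infinity it has Hankel's formal solution
\begin{equation}\label{eq:hankel}
b_+(z^2)=e^zz^{1/2-m}\sum_{l\ge0}\frac{\prod_{j=1}^l\bigl((2j-1)^2-4(m-1)^2\bigr)}{l!\,(8z)^l},
\end{equation}
and a second formal solution $b_-$, obtained by replacing $z$ with $-z$.

\begin{lemma}[Removing one branch]\label{lem:remove}
Let $\mathcal N=2\sum_{j<l}a_ja_l(\partial/\partial J'_{jl}-1)$. Then
\begin{equation}\label{eq:remove}
\varphi(J)=\sum_{q\ge0}\frac{b_+^{(q)}(z^2)}{q!}\,\mathcal N^q\varphi'(J')
\end{equation}
in the following sense. Divide by $e^H(z\tau')^{1/2-m}$, and replace $(a,J')$ by $(a/\varepsilon_2,\,J'/(\varepsilon_1\varepsilon_2))$. Both sides become the same power series in $\varepsilon_1,\varepsilon_2$, with coefficients in $\C[m][J,1/(z\tau')]$.
\end{lemma}
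\begin{proof}
By the matrix-tree theorem, $\tau/(z\tau')=1+O(\varepsilon_1)$. Thus the left side is a power series in $\varepsilon_2$ whose coefficients are Laurent series in $\varepsilon_1$. The $q$th term on the right is $\varepsilon_1^q$ times a power series. On both sides the coefficients lie in the stated ring, so it suffices to treat integers $2m\ge2$ and positive $J$.

Integrating over $\sigma_i$ in \eqref{eq:spin} gives
\[
Z(\beta\varepsilon_1a,\beta J')=\E\Bigl[b_0\bigl(\beta^2\varepsilon_1^2|v|^2\bigr)\exp\Bigl(\beta\sum_{j<l}J'_{jl}\,\sigma_j\cdot\sigma_l\Bigr)\Bigr],\qquad v=\sum_ja_j\sigma_j .
\]
Put $\varepsilon_2=1/(\beta\varepsilon_1)$ and let $\beta\to\infty$. Near the aligned configuration, $b_0$ may be replaced by its expansion, a constant times $b_+$. We obtain Laplace integrals with phase $\sum J'_{jl}\sigma_j\cdot\sigma_l+\varepsilon_1|v|$. The maximum is nondegenerate modulo rotations, even at $\varepsilon_1=0$. The Laplace coefficients are therefore analytic at $\varepsilon_1=0$, and their Taylor series can be computed by expanding the integrand first. Expand it in powers of
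\[
|v|^2-z^2=2\sum_{j<l}a_ja_l(\sigma_j\cdot\sigma_l-1).
\]
Inserting this factor amounts to applying $\mathcal N$. This proves \eqref{eq:remove} up to a constant factor, and both sides have constant term $1$.
\end{proof}

\subsection{A simple Lie algebra of symmetries}

In this subsection, $\G$ is $2$-connected, $k\ge3$, and $m\notin\frac12+\Z$.

Let $\K$ be the field of formal sums of homogeneous rational functions of $x$ with degrees bounded above. Let $\overline\K$ be the corresponding algebraically closed field of Puiseux series, whose terms are homogeneous algebraic functions. Its constants are $\C$, and $\deg\partial_ja\le\deg a-1$. The logarithmic gradient of $\varphi_s$ has entries in $\K$ and equals $\nabla H_s$ plus terms of negative degree. We realize the $\varphi_s$ in the Picard--Vessiot extension $E_1=\overline\K(\varphi_s:s)$ of these first-order equations.

Call $\sum n_sH_s$ the \emph{exponent} of a nonzero monomial $a\prod\varphi_s^{n_s}$, where $a\in\overline\K$. It is well defined, because its gradient is the part of degree one in the logarithmic gradient of the monomial. Since $\overline\K$ is algebraically closed, the Galois group of $E_1$ is a torus, and $E_1$ is generated over $\overline\K$ by algebraically independent monomials. The $J_e$, for edges $e$ of $\G$, are linearly independent over $\C$. Hence each complex vector $\lambda=(\lambda_e)$ defines a symmetry $\delta_\lambda$ of $E_1$ that multiplies a monomial of exponent $\sum\gamma_eJ_e$ by $\sum\lambda_e\gamma_e$. Writing $s_e=s_is_j$ for $e=ij$, we have
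\[
\delta_\lambda\varphi_s=\Bigl(\sum_e\lambda_es_e\Bigr)\varphi_s .
\]

The weights $(s_e)$ are distinct, so the $\varphi_s$ form a basis of their complex span $W$. Let $E_W$ be the differential field generated by $W$ over $\C(x)$. Let $\h\subset\mathfrak{gl}(W)$ be the Lie algebra of symmetries of $E_W$ that preserve $W$.

\begin{lemma}\label{lem:irr}
The Lie algebra $\h$ acts irreducibly on $W$.
\end{lemma}
\begin{proof}
Since $\h$ contains every $\delta_\lambda$, an invariant subspace is spanned by some of the $\varphi_s$. Let $s^i$ be obtained from $s$ by changing the sign at $i$. It suffices to find, for all $s$ and $i$, an element of $\h$ whose value on $\varphi_s$ involves $\varphi_{s^i}$.

Put $t=x_i$, let $\rho$ be another coordinate, and put $\zeta=t\rho$. Let $\kappa$ be the field of homogeneous rational functions of degree zero in the $x_j$, $j\ne i$. The graph $\G-i$ is connected, so $z\tau'$ remains nonzero at $J=J^s$, by Lemma~\ref{lem:formal}. Thus Lemma~\ref{lem:remove} applies with $\varepsilon_1=t/\rho$ and $\varepsilon_2=1/\zeta$. It shows that the logarithmic gradients of all $\varphi_s$ have entries in the ring
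\[
\kappa[[t/\rho,1/\zeta]]\,[t^{\pm1},\rho^{\pm1}].
\]
This is a differential subring of $\kappa((t/\rho))((1/\rho))$, which contains $\K$, and also of $\K'=\kappa((1/\zeta))((1/\rho))$.

Take a Picard--Vessiot extension of $\K'$ containing all the $\varphi'$ and $b_\pm(z^2)$ that arise as $s$ varies. In it, the right side of \eqref{eq:remove} defines elements $\hat\varphi_s$ with the same logarithmic gradients as the $\varphi_s$. Apply uniqueness of Picard--Vessiot extensions over the differential field generated by those gradients. It identifies $E_W$ with the differential field generated by the $\hat\varphi_s$, and identifies $\varphi_s$ with a constant multiple of $\hat\varphi_s$.

By \eqref{eq:bessel}, each $b^{(q)}$ is a combination of $b$ and $b^{(1)}$ with coefficients in $\C[1/w]$. Also, $\mathcal N^q\varphi'/\varphi'\in(\zeta/\rho)^{2q}\kappa[[1/\rho]]$. Passing from $s$ to $s^i$ changes $z$ to $-z$ and leaves $\mathcal N$ and $\varphi'$ unchanged. Therefore
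\[
\hat\varphi_s=\varphi'\,\bigl(\alpha_0b_++\alpha_1b_+^{(1)}\bigr),\qquad
\hat\varphi_{s^i}=\varphi'\,\bigl(\alpha_0b_-+\alpha_1b_-^{(1)}\bigr),
\]
with the same $\alpha_0,\alpha_1$ in the smaller field $\K''=\kappa(\zeta)((1/\rho))$.

All the $\varphi'$, $b_\pm$, and $b^{(1)}_\pm$ together generate a Picard--Vessiot extension of $\K''$. Its Lie algebra acts on each $\varphi'$ by scalars and preserves each plane spanned by a pair $b_+,b_-$. By the last display it preserves $W$, and so acts through $\h$.

If none of its elements moved $\hat\varphi_s$ toward $\hat\varphi_{s^i}$, it would preserve the line $\C b_+$. The series $b_+^{(1)}/b_+\in\C((1/z))$ would then be algebraic over $\K''$. Taking the leading coefficient in $\rho$ of an algebraic relation shows that it would be algebraic over $\kappa(z)$, and hence over $\C(z)$. It would therefore converge, and so would the series \eqref{eq:hankel}. For $m\notin\frac12+\Z$, that series diverges by the ratio test.
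\end{proof}

\begin{lemma}\label{lem:simple}
The Lie algebra $\s=[\h,\h]$ is simple and contains every $\delta_\lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:irr}, $\s$ is semisimple and irreducible on $W$, and $\h\subset\s\oplus\C\,\mathrm{id}$. Since $\sum_ss_e=0$, each $\delta_\lambda$ has trace zero and lies in $\s$.

The module $W$ is a tensor product of nontrivial modules $W_\nu$, one for each simple factor of $\s$. Hence the set of weights $\{(s_e)\}$ is the Minkowski sum of the weight sets of the $W_\nu$. Each of these sets has at least two elements, because the weights of $W$ have multiplicity one. A coordinate $s_e$ takes exactly two values, so it is nonconstant on exactly one summand. The simple factors thus partition the edges into nonempty classes, and the coordinates in different classes vary independently.

Suppose that there are at least two classes. In a $2$-connected graph any two edges lie on a common cycle, so some cycle $C$ meets a class in a nonempty proper subset $C'$. Since $\prod_{e\in C}s_e=1$, independence forces $\prod_{e\in C'}s_e$ to be constant. However, some vertex meets exactly one edge of $C'$, and changing its sign changes this product. Hence there is only one simple factor.
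\end{proof}

\subsection{Proof of Theorem~\ref{thm:pdf}}

For the upper bound, use \eqref{eq:pdf} and \eqref{eq:blocks}. The factor $\Psi_B$ is a function of $|B|$ variables. If $B$ is bipartite, fix a vertex $i$ of $B$. Then every $J_e$ in $B$ is a monomial in the $|B|-1$ quantities $x_jx_i$, for $j$ in the class opposite to $i$, and $x_j/x_i$, for $j\ne i$ in the class of $i$. Thus $\ari(f)\le d(\G)$.

For the lower bound, first let $\G$ be $2$-connected with $k\ge3$. The gradients $\nabla J_e$ have the same rank as the unsigned incidence matrix of $\G$, which is $d(\G)$. Let $\hat E$ be a Picard--Vessiot extension of $E_1$ for $\Ann\Psi$. The solution space $V\subset\hat E$ generates over $\C(x)$ a copy of the field $E$ of Theorem~\ref{thm:galois}. We have $E_0\subset\overline\K$, and $W\subset V$ by Lemma~\ref{lem:formal}. Let $\g_W$ be the stabilizer of $W$ in $\g$.

We need the following observation, in which $\m$ is either $\g$ or a member of $\mathcal M$.
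\begin{quote}
$(*)$ If a derivation $\delta$ of $\hat E$ kills $E_\m$ and restricts to an element of $\h$, then some element of $\m\cap\g_W$ agrees with $\delta$ on $W$.
\end{quote}
Indeed, $\delta|_E=\sum a_j\delta_j$ with $a_j\in\hat E$ and $\delta_j\in\m$. For $w\in W$ and every multi-index $\alpha$, it follows that $\sum a_j\partial^\alpha(\delta_jw)=\partial^\alpha(\delta w)$. By the Wronskian criterion, the vectors $(\partial^\alpha v)_\alpha$, for $v$ in a basis of $V$, are independent over $\hat E$. Hence $\sum a_j\otimes\delta_jw=1\otimes\delta w$ in $\hat E\otimes_\C V$. Applying a $\C$-linear projection of $\hat E$ onto $\C$ proves $(*)$. Every element of $\h$ extends to a derivation of $\hat E$, so the case $\m=\g$ shows that $\g_W$ maps onto $\h$.

Suppose that $\ari(\Psi)<d(\G)$, and let $\m\in\mathcal M$. By Theorem~\ref{thm:galois}, $E_\m$ is algebraic over $E^u(x)$ for a frame $u$ in $\overline\K$ of length less than $d(\G)$. The field $E_1^u$ is stable under the Galois torus of $E_1$, so it is generated by monomials, by Lemma~\ref{lem:torus}.

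The exponents of these monomials do not span all the $J_e$. Otherwise $d(\G)$ of the exponents would have independent gradients. These are the leading parts of the logarithmic gradients, so $E_1^u$ would contain a frame longer than $u$. Consequently, some $\delta_\lambda\neq0$ kills $E_1^u$.

By Lemma~\ref{lem:disj}, $\delta_\lambda$ extends to a derivation of $\hat E$ that kills $\hat E^u$. This extension kills $E^u(x)$, and hence $E_\m$. By $(*)$, the image of $\m\cap\g_W$ in $\h$ contains $\delta_\lambda$. This image is an ideal, so it contains $\s$, by Lemma~\ref{lem:simple}. Take the iterated commutator of the ideals $\m\cap\g_W$ over all $\m\in\mathcal M$, or take $\g_W$ itself if $\mathcal M$ is empty. The result lies in the radical of $\g$, yet its image contains the simple algebra $\s$. This contradiction proves $\ari(\Psi)=d(\G)$.

Now let $\G$ be any graph with a cycle, and choose a block $B$ with $d(B)=d(\G)\ge3$. In a formula for $f$, freeze the variables outside $B$ at generic values. Every other block shares at most one vertex with $B$. Thus $f$ becomes $\Psi_B$ times nonzero analytic functions of one variable, and
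\[
d(B)=\ari(\Psi_B)\le\max\{\ari(f),1\}.
\]

Finally, let $\G$ be a forest with an edge. Freezing all variables except a leaf leaves an elementary multiple of a Bessel function of order $m-1\notin\frac12+\Z$. The Galois group of Bessel's equation is then $\mathrm{SL}_2(\C)$ (Kolchin, 1968), so $\ari(f)\ge1$ by Theorem~\ref{thm:galois}. For a graph without edges there is nothing to prove. \qed

\subsection{Proof of Theorem~\ref{thm:cdf}}

We use the variables $y_i=x_i^2$, which does not affect arity. For a set $A$ of branches, put $F_A^{m}=(\prod_{i\in A}\partial/\partial y_i)F$, where the superscript records the fading parameter. Its Laplace transform is $p^{-m}/\prod_{j\notin A}t_j$. Let $g_A$ be the marginal density of $(Y_i^2)_{i\in A}$, with $g_\emptyset=1$. By Theorem~\ref{thm:pdf}, $\ari(g_A)=d(\G_A)$ for nonempty $A$.

\emph{Lower bound.} Let the $y_j$, $j\notin A$, tend to infinity along a ray. By the decay established in Section~\ref{sec:pdf}, $F_A^m-g_A$ and its derivatives tend to zero exponentially. If $P\in\Ann F_A^m$, then $Pg_A$ is rational in these variables and exponentially small, so it vanishes. Thus $g_A$ belongs to the solution space of $\Ann F_A^m$. Theorem~\ref{thm:galois} gives $\ari(g_A)\le\ari(F_A^m)\le\ari(F)$.

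\emph{Upper bound.} Put $d=\max_Ad(\G_A)$. We prove $\ari(F_A^m)\le d$ by downward induction on $A$, simultaneously for all positive $m\notin\frac12+\Z$. For the full set this is Theorem~\ref{thm:pdf}.

Let $P$ be an operator in the variables $y_A$ that kills $g_A$. After multiplying it on the left by a polynomial, we may assume that it has polynomial coefficients and kills $g_A$ as a distribution on $\mathbb R^A$. Its Laplace transform $\hat P$ then kills $p(t_A,0)^{-m}$. Hence $\hat Pp^{-m}=\sum_{j\notin A}t_jq_j(t)\,p^{-m-l}$ for some polynomials $q_j$ and some integer $l\ge0$. It follows that
\[
PF_A^m=\sum_{j\notin A}q_j(\partial_y)F^{m+l}_{A\cup\{j\}},\qquad
\frac{\partial F_A^m}{\partial y_j}=F^m_{A\cup\{j\}}\quad(j\notin A).
\]
Thus $F_A^m$ solves an inhomogeneous linear system whose homogeneous part is $\Ann g_A$. By induction and Theorem~\ref{thm:galois}, the right sides and a fundamental matrix of the homogeneous system occur in a common formula of arity $d$. Variation of constants, which uses step (B), then produces $F_A^m$. The case $A=\emptyset$ gives $\ari(F)\le d$.

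It remains to identify when $d\le2$. Removing a branch $v$ replaces $K_{jl}$ by $K_{jl}-K_{jv}K_{vl}/K_{vv}$. This operation preserves disjoint unions of paths, so for these $d\le1$. Any other graph either has a cycle or is a forest with a vertex of degree at least three. In the latter case, removing that vertex creates a triangle. In both cases $d\ge3$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

(i) By the central limit theorem, two influence functions of the same estimator agree almost surely. Since $f$ is analytic and not identically zero, $h=\bm I_1^{-1}\dot\ell$ Lebesgue almost everywhere. Suppose that the components of $h$ occur in a formula of arity $d$, and shrink its domain so that $f>0$. By continuity, $\dot\ell=\bm I_1h$ there. Because $\sqrt{\Omega_i}$ is a scale parameter, the score for $\Omega_i$ is
\[
-\frac{1}{2\Omega_i}\Bigl(1+x_i\frac{\partial_if}{f}\Bigr).
\]
Hence all $\partial_if/f$ can be appended to the formula, and then $f$ can be appended by step (B). Theorem~\ref{thm:pdf} gives $d\ge d(\G)$.

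(ii) By \eqref{eq:pdf}, \eqref{eq:blocks}, and \eqref{eq:edge},
\[
\log f_{\bm\theta}=c(\bm\theta)+(2m-1)\sum_i\log x_i-\sum_iK_{ii}x_i^2+\sum_{ij\in\G}\log{}_0F_1(;m;K_{ij}^2x_i^2x_j^2).
\]
Here $c$, $K_{ii}$, and $K_{ij}^2>0$ are smooth in $\bm\theta$. At fixed $\bm\theta$, the score therefore has arity at most $1$.

Consider the law on the nonnegative integers with weights proportional to $w^N/(N!\,(m)_N)$. Its $j$th factorial moment is at most $(w/m)^j$. The derivatives of $\log{}_0F_1(;m;w)$ with respect to $(m,\log w)$ are polynomials in joint moments, under this law, of quantities that are $O(1+N)$. They are thus polynomially bounded in $w$, locally uniformly in $m$. Consequently, the first three derivatives of $\log f_{\bm\theta}$ in $\bm\theta$ are locally dominated by a polynomial in the $x_i$ and $|\log x_i|$. This bound is integrable, and it justifies differentiation under the integral sign.

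The parameter is a smooth function of the first two moments of the $Y_i^2$. Hence it is identifiable, and $\tilde{\bm\theta}$ is $\sqrt n$-consistent. If a linear combination of the scores vanished, these moments would have zero derivative in the corresponding direction, so that direction would be zero. Thus $\bm I_1$ is positive definite. Under these conditions, one scoring step from a $\sqrt n$-consistent estimator has influence function $\bm I_1^{-1}\dot\ell$ (Lehmann and Casella, 1998, Chapter 6, Theorem 5.3). \qed

\end{document}
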